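# Convergence of Cut-and-Play: A Short Proof via Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cut-and-Play algorithm of Carvalho, Dragotto, Lodi and Sankaranarayanan solves nonconvex games with separable payoffs by refining polyhedral outer approximations. Their main theorem says that it stops with either a mixed Nash equilibrium or a correct report that none exists. We give a short, self-contained proof that uses no existence theorem for equilibria and treats bounded and unbounded games together. A single count shows both that each call to the separation oracle stops and that its point-ray cuts run out, which the original proof takes from a hypothesis. That hypothesis can therefore be met whenever the players' convex hulls are polyhedra. We also show that it must be read as a condition on the whole run: the oracle's optional value cuts can keep the algorithm running forever on a two-item knapsack game.

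## 1 Introduction

Players who face indivisible or hierarchical decisions have nonconvex strategy sets, often far too large to list. Nash's theorem [10] guarantees an equilibrium when these sets are finite, but it does not say how to find one, and unbounded games may have none. Carvalho et al. [4] address both difficulties with Cut-and-Play (CnP). The algorithm enlarges each strategy set to a polyhedron, solves the resulting game, and shrinks the polyhedra until the answer applies to the original game.

Their main result [4, Theorem 3] is that CnP is finite and correct. Its proof separates bounded from unbounded games, and in the bounded case it invokes the existence of equilibria in compact convex games. In both cases, it takes from a hypothesis called *computational convexifiability* that the refinements reach the convex hulls in finite time. A further argument shows that a single call to the separation oracle stops [4, Theorem 4].

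**Our Contributions.** We prove termination without any property of the equilibria beyond their membership in the current polyhedra.

1. We prove the main theorem, under the hypothesis as the original proof uses it, with no fixed-point theorem and no distinction between bounded and unbounded games (Theorem 2). We include the convex reformulation on which it rests (Theorem 1).
2. We replace the analysis of one oracle call with a two-paragraph count covering all calls at once (Theorem 3). It shows that computational convexifiability can be met in every polyhedrally representable game (Corollary 1), so no work is left inside the hypothesis.
3. We show that if the hypothesis only asks each individual oracle call to stop, as its wording allows, then the termination claim is false (Example 1). The two correctness claims hold under either reading.

**Outline.** Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 presents the algorithm and the main theorem, and Section 5 studies the oracle. Section 6 concludes. The appendices contain the convergence proofs.

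## 2 Literature Review

**Convex Reformulations.** Replacing a mixed strategy by finitely many moments goes back to Dresher, Karlin and Shapley [7]; see also Stein, Ozdaglar and Parrilo [13]. The correspondence we need is [4, Theorem 1], which extends [3, Theorem 4]. Our proofs of this correspondence and of the correctness of CnP condense those in [4] and use the same ideas. Our contribution lies in the termination argument.

**Separation through Optimization.** Boyd [2], Perregaard and Balas [11], and Chvátal, Cook and Espinoza [6] generate cuts for a set by optimizing linear functions over it. The oracle of [4] belongs to this family. Our count of its cuts borrows the classical observation of Benders [1]: a linear program whose feasible region is independent of the query has only finitely many vertices to offer.

**Termination in Nonconvex Games.** Carvalho, Lodi and Pedroso [5] compute equilibria through inner approximations. Duguet et al. [8] prove finite termination of a different branch-and-cut method when there are finitely many best-response sets. Lee and Hildebrand [9] use small knapsack games to refute the completeness of an enumeration method, which they then repair. We know of no earlier analysis of the kind given here for CnP.

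Our references to the numbering and wording of [4] concern the arXiv text in which computational convexifiability is Definition 3 and convergence is Theorem 3. The journal version uses the same two-case proof. It states its hypothesis as Assumption 1, about whose wording we make no claim.

## 3 The Problem and Our Assumptions

### 3.1 Separable-Payoff Games

**Definition 1 (Separable-Payoff Game [4]).** In a separable-payoff game $G$, each player $i=1,\dots,n$ chooses $x^i$ in a nonempty set $\mathcal X^i\subseteq\mathbb R^{m_i}$ to minimize
$$
f^i(x^i;x^{-i})=(c^i)^\top x^i+\sum_{j=1}^{m_i}x^i_j\prod_{k\ne i}h^i_{jk}(x^k),
$$
where the functions $h^i_{jk}$ are affine. Write $P^i=\operatorname{conv}(\mathcal X^i)$. The game is *polyhedrally representable* if every $P^i$ is a polyhedron.

For sets $Q=(Q^1,\dots,Q^n)$, let $G(Q)$ be the game with the same payoffs and strategy sets $Q^i$. A *pure Nash equilibrium* (PNE) of $G(Q)$ is a profile $x$ in which each $x^i$ minimizes $f^i(\cdot\,;x^{-i})$ over $Q^i$.

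**Mixed Strategies.** A mixed strategy is an atomic probability distribution on $\mathcal X^i$ with a finite mean. Players randomize independently. A *mixed Nash equilibrium* (MNE) is a profile of mixed strategies in which no player can lower its expected payoff by changing its own strategy.

**Remark 1 (Means).** The means of player $i$'s mixed strategies are exactly the points of $P^i$. For finite supports, the case used in [4], this is the definition of the convex hull. An infinite set $S$ of atoms adds nothing. Indeed, a point $x$ outside the convex set $\operatorname{conv}(S)$ can be properly separated from it [12, Theorem 11.3]: some $a$ has $a^\top s\ge a^\top x$ for all $s\in S$, strictly for at least one. Averaging shows that $x$ is not the mean.

### 3.2 Computational Model

As in [4], we assume an exact routine that finds a PNE of a game over explicitly given polyhedra, or reports that there is none. In Section 5 we also assume an exact routine for linear optimization over each $\mathcal X^i$. As there, the algorithm starts from polyhedra in the nonnegative orthant that contain the sets $\mathcal X^i$.

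## 4 Algorithmic Scheme

### 4.1 Convex Reformulation

**Theorem 1.** *Let $G$ be a separable-payoff game. A mixed profile has the same payoffs as its profile of means, and it is an MNE of $G$ if and only if the latter is a PNE of $G(P)$. In particular, every PNE of $G(P)$ yields an MNE of $G$ with the same payoffs, and $G$ has no MNE if $G(P)$ has no PNE.*

*Proof.* Each term of $f^i$ is a product of affine functions of distinct players' strategies. For independent random strategies $X^1,\dots,X^n$, this gives
$$
\mathbb E\,f^i(X^i;X^{-i})=f^i(\mathbb E X^i;\mathbb E X^{-i}).
$$
As player $i$ ranges over its mixed strategies, $\mathbb E X^i$ ranges over exactly $P^i$. The two equilibrium conditions therefore consist of the same inequalities. ∎

Following [4], we identify a point of $\prod_i P^i$ with any mixed profile having those means.

### 4.2 The Cut-and-Play Algorithm

CnP maintains polyhedra $Q^i\supseteq P^i$ and uses two subroutines. The *Enhanced Separation Oracle* (ESO) receives a point $x^i$. It answers `yes` if $x^i\in P^i$. Otherwise, it answers `no` and gives a *cut*, that is, a linear inequality valid for $P^i$ and violated by $x^i$. *Branch-or-Cut* receives $Q^i\ne P^i$ and replaces it with a smaller polyhedron containing $P^i$.

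> **Algorithm 1: Cut-and-Play [4].** Repeat the following round.
>
> 1. Look for a PNE $x$ of $G(Q)$.
> 2. If there is none, return $\emptyset$ when $Q^i=P^i$ for all $i$. Otherwise, apply Branch-or-Cut to some $Q^i\neq P^i$.
> 3. If there is one, call the ESO on every $x^i$. Return $x$ when all answers are `yes`. Otherwise, add each cut obtained to the corresponding $Q^i$.

### 4.3 Convergence

**Definition 2 (Computational Convexifiability).** Given the subroutines, $\mathcal X^i$ is *computationally convexifiable* if the following hold in every run.

- **(C1)** Each ESO call for player $i$ stops, and only finitely many of these calls answer `no`.
- **(C2)** From any $Q^i$ arising in the run, consecutive calls to Branch-or-Cut reach $P^i$ in finitely many steps.

**Remark 2 (Reading the Hypothesis).** Definition 3 of [4] offers two alternatives: the set is closed and convex, or the ESO stops in finitely many steps and Branch-or-Cut can reach the hull. The proof in [4] takes either alternative to mean that oracle calls stop and that the refinements made during a run reach $P^i$ in finite time. This implies (C1) and (C2), since the ESO cannot answer `no` once $Q^i=P^i$. We thus assume no more than that proof uses. Example 1 shows that the second half of (C1) cannot be dropped, even for closed convex sets.

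**Theorem 2.** *Run Algorithm 1 on a polyhedrally representable game $G$.*

*(i) Any profile it returns is an MNE of $G$.*

*(ii) It returns $\emptyset$ only when $G$ has no MNE.*

*(iii) It stops after finitely many steps if every $\mathcal X^i$ is computationally convexifiable.*

The proof is in Appendix A. For termination, it suffices to look at the run after the last `no`.

## 5 The Enhanced Separation Oracle

We now show that (C1) and (C2) can always be met. Fix a player and drop the index $i$. The polyhedron $P=\operatorname{conv}(\mathcal X)$ lies in the nonnegative orthant, so it contains no line. Hence a linear function either increases along one of the finitely many extreme rays of $P$, or attains its maximum over $P$ at a point of $\mathcal X$.

### 5.1 Implementing the Oracle

The oracle keeps a *storage* $(V,R)$ from one call to the next. Here $V\subseteq\mathcal X$ is finite and nonempty, and $R$ is a set of extreme rays of $P$. Thus
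$$
W:=\operatorname{conv}(V)+\operatorname{cone}(R)\subseteq P .
$$
For a query $\bar x$, the *point-ray linear program* is
$$
\max_{\pi,\pi_0}\ \bigl\{\pi^\top\bar x-\pi_0:\ \ \pi^\top v\le\pi_0\ \ (v\in V),\quad \pi^\top r\le0\ \ (r\in R),\quad \|\pi\|_1\le1\bigr\}. \tag{1}
$$
On its feasible polyhedron, $\pi$ is bounded and $\pi_0$ is bounded below, so (1) has an optimal vertex. By Farkas' lemma, its value is zero if $\bar x\in W$ and positive otherwise.

The normalization in [4] is $\|\pi\|_1=1$, which gives the same optimal solutions whenever the value is positive. The choice among optimal solutions is left open there, and we take a vertex.

> **Algorithm 2: Enhanced Separation Oracle [4].** The input is $\bar x$ and, optionally, a vector $c$.
>
> 1. *(Optional value test.)* If $c$ is given, find a minimizer $\tilde x$ of $c^\top x$ over $\mathcal X$. If $c^\top\bar x<c^\top\tilde x$, return `no` and the *value cut* $c^\top x\ge c^\top\tilde x$. If $\bar x=\tilde x$, return `yes`.
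> 2. Find an optimal vertex $(\pi,\pi_0)$ of (1). If its value is zero, return `yes`.
> 3. Maximize $\pi^\top x$ over $\mathcal X$. If this is unbounded, add to $R$ an extreme ray $r$ with $\pi^\top r>0$, and go to Step 2.
> 4. Let $\nu$ be any maximizer. If $\pi^\top\nu<\pi^\top\bar x$, return `no` and the *point-ray cut* $\pi^\top x\le\pi^\top\nu$. Otherwise, add $\nu$ to $V$ and go to Step 2.

When CnP uses the value test, $c$ is the player's cost vector at the current equilibrium. The minimum in Step 1 then exists, since $\bar x$ minimizes $c^\top x$ over $Q\supseteq P$. All answers are correct: a `yes` places $\bar x$ in $\mathcal X$ or $W$, and each cut holds on $\mathcal X$, hence on $P$.

### 5.2 Counting the Cuts

The query appears only in the objective of (1). This lets us treat all calls together.

**Theorem 3.** *Let $P$ be a polyhedron as above. Consider any sequence of calls to Algorithm 2 in which each query satisfies all previously returned cuts. Over the entire sequence, the storage grows finitely often and finitely many point-ray cuts are returned. Moreover, every call stops.*

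The proof is in Appendix B. The same oracle also supplies a Branch-or-Cut routine.

**A Refinement Rule.** While $Q\ne W$, call Algorithm 2 without the value test at any point of $Q\setminus W$. As soon as a cut is returned, add it to $Q$ and stop. Both $Q$ and $W$ are explicit polyhedra, so comparing them and finding such a point are finite computations.

**Corollary 1.** *Use Algorithm 2 without the value test as the ESO, and the refinement rule as Branch-or-Cut. Then all strategy sets of a polyhedrally representable game are computationally convexifiable. Consequently, CnP solves every such game in finitely many steps.*

The proof is in Appendix C.

### 5.3 Value Cuts

Theorem 3 does not bound the number of value cuts, whose normals depend on the opponents' strategies. There can be infinitely many.

**Example 1.** Two players choose $x$ and $y$, respectively, from
$$
\mathcal X=\{z\in\{0,1\}^2:z_1+2z_2\le1\}=\{(0,0),(1,0)\}.
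$$
They minimize $-y_2x_1-2x_2$ and $-x_2y_1-2y_2$, respectively. For $a>0$, let
$$
T(a)=\{z\ge0:az_1+z_2\le a\}=\operatorname{conv}\{(0,0),(1,0),(0,a)\}.
$$
Start CnP from the linear relaxations $Q^1=Q^2=T(1/2)$, with the value test on.

Suppose that $Q^1=Q^2=T(a)$. The first player's payoffs at the three vertices are $0$, $-y_2$ and $-2a$. Since $y_2\le a$, its unique best response is $(0,a)$. By symmetry, the unique PNE is $x=y=(0,a)$.

Each player's payoff there is $-2a$, whereas the best value over $\mathcal X$ is $-a$. Both players therefore receive the value cut $az_1+2z_2\le a$, which turns $T(a)$ into $T(a/2)$. The algorithm never stops.

Yet each oracle call stops at once, and Branch-or-Cut could reach the hull by adding its defining inequalities. The run is the same if we replace $\mathcal X$ with its hull, a closed segment. Thus neither alternative in [4, Definition 3] ensures termination if finiteness of the ESO refers only to single calls. The example concerns exact arithmetic and does not contradict the experiments in [4], which use a positive tolerance.

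**Remark 3 (Keeping Value Cuts).** Corollary 1 remains true if we cap the number of value cuts. It also remains true if, on finding a value cut, the oracle continues to Step 2 and both resulting cuts are added. In either case, Theorem 3 leaves only finitely many answers `no`.

## 6 Concluding Remarks

The correctness of CnP follows from the fact that payoffs depend only on means. Its termination follows from counting, separately for each player and without reference to the payoffs. The count gives no useful bound on the running time. It would be interesting to find natural classes of games on which CnP needs few rounds, or on which unrestricted value cuts are safe.

## Appendix A: Proof of Theorem 2

*Statements (i) and (ii).* If $x$ is returned, then each $x^i$ lies in $P^i$ and is a best response over $Q^i\supseteq P^i$, so $x$ is a PNE of $G(P)$. If $\emptyset$ is returned, then $G(P)=G(Q)$ has no PNE. Theorem 1 gives both statements.

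*Statement (iii).* Each round is finite, so suppose that there are infinitely many rounds. By (C1), the ESO never answers `no` after some round. A later round that found a PNE would end the run, so all later rounds call Branch-or-Cut. Some $Q^i$ then receives infinitely many such calls and no other changes. By (C2), it reaches $P^i$, after which it cannot be selected again. This is a contradiction. ∎

## Appendix B: Proof of Theorem 3

*The storage.* Write $P=\{x:Ax\le b\}$. When a point $\nu$ is stored, every $v$ already in $V$ satisfies
$$
\pi^\top v\le\pi_0<\pi^\top\bar x\le\pi^\top\nu .
$$
If the same rows of $Ax\le b$ were tight at $v$ and at $\nu$, then $\nu+\varepsilon(\nu-v)$ would lie in $P$ for small $\varepsilon>0$. This is impossible, since $\nu$ maximizes $\pi^\top x$ over $P$. So each added point has a new set of tight rows. Each added ray is also new, since $\pi$ is positive on it and nonpositive on $R$. There are finitely many sets of rows and finitely many extreme rays, so the storage grows finitely often. Every return to Step 2 enlarges the storage, so every call stops.

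*The cuts.* The feasible region of (1) depends only on the storage. Hence finitely many regions occur, each with finitely many vertices, and so finitely many vectors $\pi$ occur. A point-ray cut is determined by its $\pi$, as its right-hand side is $\max_{x\in P}\pi^\top x$. Finally, no cut is returned twice, because a query violates the cut returned for it and satisfies all earlier ones. ∎

## Appendix C: Proof of Corollary 1

Every query, whether made by Algorithm 1 or by the refinement rule, lies in the current $Q$. It therefore satisfies all earlier cuts, and Theorem 3 gives (C1).

A `yes` at a point outside $W$ requires the storage to grow, so the refinement rule stops. It ends either with a cut, which shows that $Q$ differed from $P$, or with $Q=W$, which forces $Q=P$. In particular, it also performs the equality test in Step 2 of Algorithm 1. By Theorem 3, it produces a cut only finitely often, which gives (C2). Theorem 2 now applies. ∎
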